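# Communicating Selectively with Unknown Teammates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit model of ad hoc teamwork of Barrett, Agmon, Hazon, Kraus, and Stone, a newcomer can pay to tell its teammates either its last observation or its whole record of an arm. Both messages are truthful, and the second appears to subsume the first. This paper determines what each is worth and finds that the smaller message is the more valuable one. Consider a team of UCB agents and $T$ pulls in total. With whole records, the optimal worst-case loss is $\Theta(\sqrt{T\ln T})$, even if the newcomer knows the arms. With single observations at a fixed positive price, a newcomer that knows neither the arms nor its teammates' rule achieves $\Theta(\sqrt T(\ln T)^{1/4})$ for means in $[1/4,3/4]$, and this is optimal. Under a uniform prior on the arms, we find the exact leading constants. Single observations give loss $(1/6+o(1))\ln^2T$, including the cost of the messages, which is as good as controlling every teammate. For a UCB1 team, whole records give six times this loss.

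## 1 Introduction

An agent that joins an existing team often cannot reprogram its teammates or give them orders. It can, however, decide what to tell them. Even if it never says anything false, its choice of which experiences to mention changes the data on which the team acts. This kind of influence is natural in *ad hoc teamwork* [15], where a single agent must improve a team that it did not design.

Barrett et al. [3] introduced a two-armed bandit domain for studying such communication. Their teammates pool data and follow rules such as UCB. The ad hoc agent can report one observation (**obs**) or its full statistics for an arm (**mean**). They show how to compute a near-optimal policy in polynomial time, but their analysis does not say how well that policy performs or which messages it needs. Therefore, this paper asks: *how much can one honest agent improve the team, and is obs of any use when mean is available?*

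This paper makes three main contributions. First, it shows that mean messages cannot prevent a UCB team from over-exploring, whereas a short run of selected observations can hold any team in a broad class on the better arm. Second, it determines the optimal worst-case loss up to a constant factor as a function of the price of an observation. Third, it determines the exact leading term of the optimal Bayesian loss, with and without obs messages. The upper bounds do not use knowledge of the teammates' rule, and the lower bounds hold even when that rule is known.

## 2 Background and Problem Description

### 2.1 Bandit Setting

We use the domain of [3]. There are two Bernoulli arms with means $\mu=(\mu_0,\mu_1)$. The larger mean is $\mu_*$, and the gap is $\Delta=|\mu_0-\mu_1|$. The ad hoc agent and its $n\ge1$ teammates play for $R\ge2$ rounds. Throughout,
$$T=(n+1)R,\qquad \ell=\ln T,\qquad L=4\ell,\qquad h=\ell^{1/4}.$$
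In each round, the agent first sends at most one message of each type, and then everyone pulls an arm simultaneously. The message types are:

- **obs** reports the arm and payoff of the agent's last pull.
- **mean**$_i$ reports the agent's number of pulls and average payoff on arm $i$.
- **suggest**$_i$ recommends arm $i$.

Successive obs reports accumulate, and a mean$_i$ message replaces all earlier reports about arm $i$, so no pull is counted twice. An obs message costs $\kappa\in[0,1]$, and the other costs also lie in $[0,1]$. The agent knows $n$, $R$, and the costs, and it sees its teammates' pulls and payoffs.

Let $N$ be the number of pulls of the worse arm by all $n+1$ agents. We treat the teammates' sharing among themselves as free. Maximizing the team's net reward is then the same as minimizing
$$\mathrm{Loss}(\mu)=\mathbb E\big[\Delta N+\text{cost of the agent's messages}\big].$$
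A *summary policy* is a policy that never sends obs.

### 2.2 Teammate Behavior

The teammates share a *pooled record* of $p_i$ pulls and $s_i$ successes for each arm. It consists of their own pulls and those that the agent has reported. Write $\hat\mu_i=s_i/p_i$. In a *UCB($c$) team*, with $c\in[0,1]$, every teammate pulls an arm that maximizes
$$\hat\mu_i+c\sqrt{\ln(p_0+p_1)/p_i},$$
where the index is infinite if $p_i=0$. The case $c=0$ is a greedy team, and, following [3], we call the case $c=1$ UCB1 [2]. As in the theoretical part of [3], these teammates ignore suggestions.

Most of our upper bounds cover a much larger class. When one arm is called $w$, the other is called $o$. A team is *sensible* if all of its members pull $w$ whenever $p_0,p_1\ge1$ and
$$\hat\mu_w-\sqrt{L/p_w}\;>\;\hat\mu_o+\sqrt{L/p_o}.\tag{1}$$
In all other situations, the teammates' choices may depend arbitrarily on the history and on private randomness. Every UCB($c$) team is sensible. The $\varepsilon$-greedy teams of [3] with $\varepsilon>0$ are not, but their random pulls force a linear loss under every policy.

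### 2.3 Concentration

For each arm, we draw two tapes of $T$ payoffs in advance. One is read by the agent, and the other is read by the teammates in a fixed order. The *deviation* of a set of $k$ pulls of arm $i$ is its number of successes minus $k\mu_i$. A *block* is the union of one interval, possibly empty, from each tape of an arm. It is *initial* if both intervals are prefixes. We use two events:

- $E$: every block of size $k$ has absolute deviation at most $\sqrt{kL}$.
- $F$: every initial block of size $k$ has absolute deviation at most $\sqrt{kh}$.

By Hoeffding's inequality, an interval of length $k$ deviates by more than $\sqrt{kL/2}$ with probability at most $2T^{-4}$. There are at most $4T^2$ intervals, so $\Pr(E^c)\le8/T^2$. A run loses at most $3T$, so $E^c$ contributes $O(1/T)$ to the loss. We omit this term from now on.

By Hoeffding's maximal inequality, the probability that some prefix of a given tape with length $k\in[2^j,2^{j+1})$ deviates by more than $\sqrt{kh/2}$ is at most $2e^{-h/2}$. Hence $\Pr(F^c)=O(\ell e^{-h/2})$, which is asymptotically smaller than every negative power of $\ell$.

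We write $\mathrm{kl}(\cdot,\cdot)$ for the relative entropy between Bernoulli distributions.

## 3 Applying the Messages

This section gives two procedures for influencing a sensible team and one limit on influencing a UCB team.

The first procedure uses obs. Fix $a\in(0,1/2]$, and let $P_*=\lceil(54(n+1)/a^2)^2L\rceil$. For $P\ge P_*$, a *campaign for $w$ at level $P$* sets $m=\lceil8\sqrt{PL}/a\rceil$ and has two steps:

1. Pull $w$ until it has succeeded $m$ times, reporting only the successes.
2. Pull $o$ until it has failed $m$ times, reporting only the failures.

The last report is sent at the start of the following round, before the team acts. A campaign sends at most $2m\le18\sqrt{PL}/a$ messages. It is an honest version of the data injection attacks in [17, 18].

**Lemma 1.** *Suppose that $E$ holds and $\mu\in[a,1-a]^2$.*

*(i) All agents together make at most $P$ pulls during the campaign.*

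*(ii) Suppose also that $\mu_w\ge\mu_o$, that at most $P$ pulls preceded the campaign, and that the agent had previously sent nothing but at most $4\sqrt{PL}$ obs messages. Then a sensible team pulls only $w$ from the campaign's last report until the agent sends another message.*

*Proof.* Let $k=\lceil2m/a\rceil$, so $k\ge2L/a^2$. On $E$, any $k$ consecutive pulls of an arm by the agent contain at least $ak-\sqrt{kL}$ outcomes of each kind. Since in fact $m\ge8L/a$, we have $k\ge16L/a^2$, and this number is at least $ak/2\ge m$. The campaign therefore lasts at most
$$2k\le 6m/a\le54\sqrt{PL}/a^2\le P/(n+1)$$
rounds, which proves (i).

For (ii), let $M=4\sqrt{PL}$. Each report in the campaign adds at least $a$ to the deviation of $w$ or subtracts at least $a$ from that of $o$. Each earlier report changes a deviation by at most 1. Thus the reported pulls of $w$ have deviation at least $am-M\ge M$, and those of $o$ have deviation at most $-M$. The team's own pulls of arm $i$ deviate by at most $\sqrt{p_iL}$. For every value of $p_w$, completing the square gives
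$$\hat\mu_w-\sqrt{L/p_w}\ \ge\ \mu_w+\frac M{p_w}-2\sqrt{\frac L{p_w}}\ \ge\ \mu_w-\frac LM\ =\ \mu_w-\frac14\sqrt{\frac LP}.$$
By (i), $p_o\le2P$ at the last report, so
$$\hat\mu_o+\sqrt{L/p_o}\ \le\ \mu_o-\frac{M-2\sqrt{Lp_o}}{p_o}\ \le\ \mu_o-\frac12\sqrt{\frac LP}.$$
Hence (1) holds and the team pulls $w$. This leaves the record of $o$ unchanged, so the argument repeats in each later round. □

The second procedure, *Settle*, uses mean. The agent alternates between the arms until, after $k$ fresh pulls of each, the two fresh averages differ by more than $6\sqrt{L/k}$. It then pulls the leading arm for the rest of the game, and sends mean$_0$ and mean$_1$ in the next two rounds.

**Lemma 2.** *On $E$, with a sensible team and after any history, the loss from the start of Settle onward is $O(n\ell/\Delta)$, with an absolute constant.*

*Proof.* Each fresh average is within $\sqrt{L/k}$ of its mean. Thus Settle stops with $k\le64L/\Delta^2+1$. When it stops, the leader is the better arm and $\Delta>4\sqrt{L/k}$. After the two messages, each pooled record is always a block of size at least $k$. Each side of (1) is then within $2\sqrt{L/k}$ of the corresponding mean, so the team pulls the better arm. The loss is at most $\Delta(n+1)(2k+2)+2$. □

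The next lemma shows that a UCB team's exploration bonus must be paid for, either in bad pulls or in obs messages. Let $B$ be the total number of obs messages sent.

**Lemma 3.** *Let the team be UCB($c$) with $c>0$, let $\delta\in(0,1/4]$, and let $T$ be large enough in terms of $c$ and $\delta$. Consider any policy, which may depend on $\mu$. On $F$, either $N\ge\delta^2T/8$, or there is an integer $p$ with $1\le p\le N$ such that*
$$\min\{p,\ \Delta p+B\}\ \ge\ (1-2\delta)\,c\sqrt{\ell p}.\tag{2}$$
*Moreover, $p$ is at least the number of the teammates' pulls of the worse arm in the first $\lceil R/2\rceil$ rounds.*

*Proof.* Let $g$ be the better arm and $b$ the worse, and suppose that $N<\delta^2T/8$. After round $\lceil R/2\rceil$, the teammates make $n\lfloor R/2\rfloor\ge T/6>N$ pulls. So in one of these rounds a teammate pulls $g$. Let $p=p_b\le N$ in that round.

At that time $p_0+p_1\ge T/4$, so $p_g\ge T/8\ge p/\delta^2$. Also $p\ge1$, since otherwise $b$ would have infinite index. Comparing the two indices gives
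$$(1-\delta)\,c\sqrt{\ln(T/4)/p}\ \le\ \hat\mu_g-\hat\mu_b.\tag{3}$$
The right side is at most 1. Each pooled record is an initial block together with some individually reported pulls, and there are at most $B$ such pulls in total. On $F$, the right side is therefore also at most $\Delta+2\sqrt{h/p}+B/p$. Multiplying by $p$ and using $h=o(\ell)$ gives (2). □

## 4 Theoretical Analysis

We begin with an agent that knows the arms and then remove this knowledge. Table 1 summarizes the results. Worst cases are taken over $\mu\in[1/4,3/4]^2$, and the prior is uniform on all of $[0,1]^2$.

| Arms | Criterion | Without obs | With obs | Section |
|---|---|---|---|---|
| Known | Worst case | $\Theta(\sqrt{T\ell})$ | $\Theta(\ell)$ | 4.1 |
| Unknown | Worst case | $\Theta(\sqrt{T\ell})$ | $\Theta\big(\sqrt T(1+\sqrt\kappa\,\ell^{1/4})\big)$ | 4.1, 4.2 |
| Unknown | Bayesian | $(\gamma(c)+o(1))\ell^2$ | $(1/6+o(1))\ell^2$ | 4.3 |

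Table 1: Optimal loss with a UCB($c$) team, for fixed $n$ and $c>0$. The function $\gamma$ is defined in (5), and $\gamma(1)=1$.

### 4.1 Known Arms

First consider summary policies, for which $B=0$. Take $\Delta=c\sqrt{\ell/T}$ and $\delta=1/4$. On $F$, Lemma 3 gives
$$N\ge\min\{T/128,\ c^2\ell/(4\Delta^2)\}=T/128,$$
so the loss is $\Omega(c\sqrt{T\ell})$ even if the arms are known. Conversely, Settle loses $O(\min\{n\ell/\Delta,\ \Delta T+2\})=O(\sqrt{nT\ell})$ without knowing the arms.

Now allow obs. An agent that knows the arms can run one campaign for the better arm, with $a=1/4$ and level $P_*$, and then pull that arm silently. By Lemma 1, it loses $O(n^2\ell)$. Conversely, for $\Delta=1/2$, Lemma 3 gives $N\ge\min\{T/128,\ c^2\ell/4\}$ on $F$. Proposition 1 follows.

**Proposition 1.** *Fix $n$ and a UCB($c$) team with $c>0$. The optimal worst-case loss of a summary policy is $\Theta(\sqrt{T\ln T})$, whether or not the agent knows the arms. If the agent knows the arms and may send obs, the optimal worst-case loss is $\Theta(\ln T)$.*

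Some restriction on the means is necessary for obs to help in the worst case. Take $\mu=(0,\Delta)$ with $\Delta=c\sqrt{\ell/T}$. With probability at least $1/2$, the whole game has at most $2\Delta T$ successes. The right side of (3) is then at most $16\Delta$, which forces $N=\Omega(T)$ under every policy.

### 4.2 Unknown Arms in the Worst Case

When the arms are unknown, the agent faces a new tradeoff. Waiting improves its guess of the better arm, but it also enlarges the team's record and makes that record more expensive to move. Deciding after $Q$ pulls risks a loss of order $T/\sqrt Q$, and enforcing the decision costs about $\kappa\sqrt{Q\ell}$. This suggests setting
$$\lambda=1+\sqrt\kappa\,\ell^{1/4},\qquad Q=T/\lambda^2.$$

Let $a=1/4$ and $P_j=400^jP_*$. For $j\ge1$, put $q_j=P_{j-1}$ and
$$\theta_j=\sqrt{\max\{0,\ln(Q/q_j)\}/q_j},$$
a threshold in the style of MOSS [1]. The policy runs phases $j=0,1,\dots$ until it chooses an arm. Phase $j$ concerns the arm $w=j\bmod2$:

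1. Run a campaign for $w$ at level $P_j$.
2. Pull $w$ silently until all agents together have made $P_j$ further pulls of $w$. Let $X_j$ be the average of the first $P_j$ of these. If a teammate pulls $o$ during this step, stop at once and choose $o$.
3. If $j\ge1$ and $|X_j-X_{j-1}|\ge\theta_j$, choose the arm with the larger of these two averages.

After choosing in phase $j$, the agent runs a final campaign for the chosen arm at level $P_{j+1}$. It then pulls that arm silently until the end.

**Lemma 4.** *For every sensible team and every $\mu\in[1/4,3/4]^2$, this policy has loss $O(\lambda\sqrt T+n^2\ell)$, with an absolute constant.*

*Proof.* On $E$, phase $j$ uses at most $2P_j+n\le3P_j$ pulls and $72\sqrt{P_jL}$ messages. A campaign at level $P_j$ is thus preceded by at most $P_j$ pulls and at most $(72/19)\sqrt{P_jL}\le4\sqrt{P_jL}$ messages. So Lemma 1(ii) applies to every campaign for the better arm. It follows that a choice made in step 2 is correct, and that after any correct choice nothing is lost beyond the final campaign.

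Complete any missing or interrupted sample with independent dummy draws, so that all $X_j$ are defined and independent. Let $Z_j=\pm(X_j-X_{j-1})$, with the sign chosen to give mean $\Delta$. By Hoeffding's inequality, each tail of $Z_j-\Delta$ beyond $x\ge0$ has probability at most $e^{-q_jx^2}$. We bound three sources of loss.

*Messages.* We have $\theta_j=0$ once $q_j\ge Q$, so every level used is $O(Q+P_*)$. The messages therefore cost $O(\kappa\sqrt{Q\ell}+n\ell)$. Since $\kappa\sqrt\ell\le\lambda^2$, this is $O(\lambda\sqrt T+n\ell)$.

*A wrong choice.* A wrong choice in step 3 of phase $j$ requires $Z_j\le-\theta_j$. This has probability at most
$$e^{-q_j(\theta_j+\Delta)^2}\le\min\{1,q_j/Q\}\,e^{-q_j\Delta^2},$$
and the resulting bad pulls cost at most $\Delta T$. Since $\Delta e^{-q\Delta^2}\le q^{-1/2}$ and the $q_j$ grow geometrically, the total is at most
$$T\sum_j\min\{1,q_j/Q\}\,q_j^{-1/2}=O(T/\sqrt Q)=O(\lambda\sqrt T).$$

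*Pulls up to the end of the final campaign.* If the last phase started is $j$, there are $O(P_j)$ such pulls. For $j\ge1$, phase $j+1$ is started only if $q_j<Q$ and $Z_j<\theta_j$. The expected loss from these pulls is therefore
$$O\Big(P_*+\sum_{j:\,q_j<Q}\Delta q_j\Pr(Z_j<\theta_j)\Big).$$
If $\Delta\le2\theta_j$, the summand is at most $2\sqrt{q_j\ln(Q/q_j)}$. Otherwise it is at most $\Delta q_je^{-q_j\Delta^2/4}\le\sqrt{q_j}$. The sum is thus $O(\sqrt Q)$, and $P_*=O(n^2\ell)$. □

For the lower bound, the point is that the team builds a large record on some arm before anyone can tell whether that arm is good.

**Lemma 5.** *Let the team be UCB($c$) with $c>0$, let $n\le T^{1/5}$, and let $T$ be large enough in terms of $c$. Every policy that does not know the arms has worst-case loss $\Omega\big(\sqrt T(1+\sqrt{c\kappa}\,\ell^{1/4})\big)$, with an absolute constant.*

*Proof.* Consider the two instances with means $(1\pm\Delta)/2$ in either order, where $\Delta\le1/2$. Each pull contributes at most $8\Delta^2$ to the relative entropy between them. By Pinsker's inequality, histories containing at most $1/(16\Delta^2)$ pulls have total variation distance at most $1/2$. So any arm selected from such a history is the worse arm with probability at least $1/4$, on average over the two instances.

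Let $\xi=c\kappa\sqrt\ell$. If $\xi<1$, take $\Delta=1/(4\sqrt T)$. The observation above applies to every pull, so one instance has loss at least $\sqrt T/16$, which suffices.

If $\xi\ge1$, take $\Delta=\sqrt{\xi/T}$ and $t=\lfloor R/(16\xi)\rfloor$. For large $T$ we have $t\ge R/(32\xi)$. Let $I$ be the arm that the teammates pull most in the first $t$ rounds. They pull it at least $nt/2\ge T/(128\xi)$ times. Since $(n+1)t\le1/(16\Delta^2)$, there is an instance in which, with probability at least $1/5$, $I$ is the worse arm and $F$ holds.

On this event, apply Lemma 3 with $\delta=1/4$. Either $\Delta N\ge\sqrt{\xi T}/128$, or (2) holds with $p\ge T/(128\xi)$. In the second case,
$$\Delta N+\kappa B\ \ge\ \kappa(\Delta p+B)\ \ge\ \frac\xi2\sqrt p\ \ge\ \frac{\sqrt{\xi T}}{23}.\qquad\square$$

Theorem 1 follows from Lemmas 4 and 5.

**Theorem 1.** *Fix $c\in(0,1]$, and consider an agent that does not know the arms and joins a UCB($c$) team. As $T\to\infty$, uniformly over $\kappa\in[0,1]$ and $n\le T^{1/5}$, its optimal worst-case loss over $[1/4,3/4]^2$ is*
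$$\Theta\Big(\sqrt T\,\big(1+\sqrt\kappa\,(\ln T)^{1/4}\big)\Big).$$
*One policy, which sends only obs messages, attains the upper bound with every sensible team.*

In particular, the agent can reach the $\sqrt T$ rate of a centrally controlled team if and only if $\kappa=O(1/\sqrt{\ln T})$.

### 4.3 Unknown Arms with a Uniform Prior

We now use the uniform prior on the arms from Theorem 2 of [3]. The *Bayesian loss* is $\iint\mathrm{Loss}(\mu)\,d\mu_0\,d\mu_1$. In this section, $n$ is fixed and $T\to\infty$.

For $\Delta\ge T^{-1/2}$, define $y\in[0,1]$ by $T\Delta^2=T^y$, and write $\sigma^2=\mu_*(1-\mu_*)$. Counting both orders of the arms, the area element is $2\,d\mu_*\,d\Delta=\Delta\ell\,d\mu_*\,dy$. Therefore
$$\iint_{\Delta\ge T^{-1/2}}\mathrm{Loss}\;d\mu_0\,d\mu_1=\ell^2\iint\frac{\Delta\cdot\mathrm{Loss}}{\ell}\,d\mu_*\,dy,\tag{4}$$
where the integrand on the right is averaged over the two orders. Its domain is $\{\mu_*\ge\Delta\}$. Since $\Delta\to0$ for each fixed $y<1$, this domain fills the unit square in the limit. Define
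$$\gamma(c)=\int_0^1\!\!\int_0^1\max\{c^2,\ 2\mu_*(1-\mu_*)y\}\,d\mu_*\,dy.\tag{5}$$
Then $\gamma(0)=1/6$, $\gamma(c)>1/6$ for $c>0$, and $\gamma(c)=c^2$ for $c^2\ge1/2$. The first term in the maximum is the exploration that the teammates insist on. The second is the exploration that any learner needs.

Part (i) of the next lemma is Lai's bound [10], whose constant for this prior appears in [9]. We prove it by the change of measure of Lai and Robbins [11] because part (iii) needs a version that holds with high probability.

**Lemma 6.** *(i) Every policy that does not know the arms has Bayesian loss at least $(1/6-o(1))\ell^2$, even if it chooses all $T$ pulls.*

*(ii) With a UCB($c$) team, every summary policy has Bayesian loss at least $(c^2-o(1))\ell^2$, even if it knows the arms.*

*(iii) With a UCB($c$) team, every summary policy that does not know the arms has Bayesian loss at least $(\gamma(c)-o(1))\ell^2$.*

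*Proof.* Fix a small $\delta>0$ and restrict attention to $\mu_*,y\in[\delta,1-\delta]$. All estimates are uniform on this square. In the setting of (ii), we have $B=0$ and $\ell/\Delta^2=o(T)$. So Lemma 3 gives, with probability $1-o(1)$,
$$N\ge(1-2\delta)^2c^2\ell/\Delta^2.\tag{6}$$
This bound is trivial if $c=0$.

Now consider a policy that does not know the arms. We may assume that its Bayesian loss is at most $\ell^3$. Let $b$ be the worse arm, and obtain $\mu'$ from $\mu$ by raising the mean of $b$ to $\mu_*+\delta\Delta$. Call $\mu$ *exceptional* if $\mathrm{Loss}(\mu')>\ell^3/\Delta$. The map $\mu\mapsto\mu'$ is injective and multiplies area by $\delta$. In the coordinates of (4), the exceptional set therefore has area
$$\frac1\ell\iint_{\text{exceptional}}\frac{d\mu_0\,d\mu_1}\Delta\le\frac1{\ell^4}\iint\mathrm{Loss}(\mu')\,d\mu_0\,d\mu_1\le\frac1{\delta\ell}=o(1).$$

Suppose that $\mu$ is not exceptional. Put
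$$d=\mathrm{kl}(\mu_b,\mu_b')=(1+o(1))\frac{(1+\delta)^2\Delta^2}{2\sigma^2},\qquad k=\Big\lfloor\frac{(1-\delta)y\ell}{d}\Big\rfloor.$$
For large $T$ we have $k\le T/2$. Let $N$ count the pulls of $b$ under both instances. Under $\mu'$, the event $N\le k$ costs at least $\delta\Delta T/2$, so $\Pr_{\mu'}(N\le k)\le2\ell^3/(\delta T^y)$.

Let $W_j$ be the log-likelihood ratio of $\mu$ to $\mu'$ for the first $j$ payoffs of $b$. The log-likelihood ratio of the whole history is $W_N$. Hence
$$\Pr\nolimits_\mu(N\le k)\le\Pr\nolimits_\mu\Big(\max_{j\le k}W_j>(1-\tfrac\delta2)y\ell\Big)+T^{(1-\delta/2)y}\Pr\nolimits_{\mu'}(N\le k).$$
The second term tends to zero. In the first, $\mathbb EW_j\le(1-\delta)y\ell$ and $\mathrm{Var}\,W_k=O(k\Delta^2)=O(\ell)$, so Kolmogorov's inequality bounds it by $O(1/\ell)$. Thus, with probability $1-o(1)$,
$$N\ge(1-O(\delta))\,2\sigma^2y\,\ell/\Delta^2.\tag{7}$$

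Insert (7) into (4) for part (i), and (6) for part (ii). For part (iii), both bounds hold together with probability $1-o(1)$, so insert their maximum. Finally, let $\delta\to0$. □

For the upper bound, the agent guesses early, while the team is still cheap to move, and verifies the guess afterward. The guess-and-verify structure adapts the double explore-then-commit method of Jin et al. [6]. Fix $\delta\in(0,1/10)$. The policy has a version A that uses obs and a version B that is a summary policy.

1. **Guess.** Alternate between the arms until, after $k$ pulls of each, the agent's two averages differ by at least $h/\sqrt k$. Let $k_1$ be this $k$, let $D=h/\sqrt{k_1}$, and let $w$ be the leader.
2. **Screen.** Pull each arm $\lceil L/\delta^2\rceil$ more times. If either new average is outside $[2\delta,1-2\delta]$, switch to Settle. Otherwise let $v=z(1-z)$, where $z$ is the new average of $w$.
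3. **Steer.** In version A, run a campaign for $w$ with $a=\delta$, at a level equal to the larger of $P_*$ and the total number of pulls so far. In version B, send mean$_w$.
4. **Test $o$.** Pull $o$ until all agents together have pulled it
$$K=\Big\lceil\frac{2(v+\delta+D)\ln(TD^2)}{(1-3\delta)^2D^2}\Big\rceil$$
times in this stage. Let $x$ be the average of the first $K$ of these pulls. In version B, then send mean$_o$.
5. **Decide.** Pull $w$ another $\lceil\ell^2/D^2\rceil$ times, obtaining the average $u$. If $x\le u-(1-\delta)D$, *accept*: pull $w$ until the end and, in version B, send mean$_w$ once more. Otherwise switch to Settle.

**Lemma 7.** *Version A has Bayesian loss at most $(1/6+Cn\delta+o(1))\ell^2$ with every sensible team. Version B has Bayesian loss at most $(\gamma(c)+Cn\delta+o(1))\ell^2$ with every UCB($c$) team. Here $C$ is an absolute constant, and the $o(1)$ terms are uniform over teams and message costs.*

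*Proof.* In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $n$ and $\delta$ but on nothing else, and $C_0$ denotes an absolute constant. The policy always sends $O(\sqrt{T\ell})$ messages. So the region $\Delta<T^{-1/2}$ contributes $O(\sqrt\ell)$, and we may assume that $\Delta\ge T^{-1/2}$. If the game ends during a stage, the remaining stages cost nothing. As before, we complete interrupted samples with dummy draws.

*The first two stages.* Since $h^2\le k_1\le T$, we have $D\le1$ and $TD^2\ge h^2$. On $E$, stage 1 cannot continue beyond $k=(h+2\sqrt L)^2/\Delta^2+1$. Hence $D\ge\Delta/\sqrt L$ for large $T$.

On $F$, the difference of the two averages has error at most $2\sqrt{h/k}$, which is a fraction $2/\sqrt h=o(1)$ of the threshold. So stage 1 lasts $O(h^2/\Delta^2)$ rounds. Applying this error bound at $k_1$ and $k_1-1$ shows that $w$ is the better arm and $D=(1+o(1))\Delta$.

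On $E$, the averages in stage 2 have error at most $\delta$. If the screen is passed, then $\mu\in[\delta,1-\delta]^2$ and $|v-\mu_w(1-\mu_w)|\le\delta$. If it is failed, then $\mu\notin[3\delta,1-3\delta]^2$, and Settle costs at most $C_0n\ell/\Delta$.

*Loss on $E\setminus F$.* The five stages last $O(\ell^3/\Delta^2)$ rounds and send $O(\ell/\Delta)$ messages. Together with a possible run of Settle, they cost $O(\ell^3/\Delta)$. It remains to bound the loss after acceptance. Call the guess *misleading* if $\mu_w-\mu_o<\delta D$. For large $T$, this can occur only outside $F$.

If the guess is not misleading, then $w$ is better and $D\le\Delta/\delta$. Version A loses nothing after acceptance, by Lemma 1. In version B, the last message gives $p_w\ge\ell^2/D^2$, so $2\sqrt{L/p_w}\le\Delta/2$ for large $T$. By (1), the team then pulls $o$ only while $p_o\le16L/\Delta^2$, at a cost of $O(\ell/\Delta)$. Multiplied by $\Pr(F^c)$, all the costs so far are $o(1/\Delta)$.

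Now condition on a history at the start of stage 4 in which the guess is misleading, $D\ge\Delta/\sqrt L$, and $|v-\mu_w(1-\mu_w)|\le\delta$. On $E$ we have $|u-\mu_w|\le2D/\sqrt\ell\le\delta D/4$. Acceptance therefore requires $x\le\alpha:=\mu_w-(1-2\delta)D$, while $\mu_o>\beta:=\mu_w-\delta D$. This is impossible if $\alpha<0$. Otherwise,
$$\mathrm{kl}(\alpha,\beta)=\int_\alpha^\beta\frac{t-\alpha}{t(1-t)}\,dt\ \ge\ \frac{(1-3\delta)^2D^2}{2(v+\delta+D)},$$
because $t(1-t)$ is 1-Lipschitz on $[0,1]$. The Chernoff bound gives
$$\Pr(x\le\alpha)\le e^{-K\,\mathrm{kl}(\alpha,\beta)}\le\frac1{TD^2}\le\frac L{T\Delta^2}.$$
Accepting a misleading guess thus contributes at most $\Pr(F^c)\cdot\Delta T\cdot L/(T\Delta^2)=o(1/\Delta)$.

*Loss on $E\cap F$.* Stages 1–3 use $O(h^2/\Delta^2+\ell)$ pulls and $O(h\sqrt\ell/\Delta+\ell)$ messages. Since $h=\ell^{1/4}$, they cost $o(\ell/\Delta)+O(\ell)$.

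Next, condition on a history at the start of stage 4 in which $w$ is better and $\Delta\ge(1-\delta/4)D$. Both hold on $F$ for large $T$. On $E$, rejection requires $x-\mu_o>\delta D/2$. Since $KD^2\ge2\delta\ln(h^2)\to\infty$, Hoeffding's inequality shows that this has probability $o(1)$. So running Settle after a rejection contributes $o(\ell/\Delta)$.

It remains to count the pulls of $o$ outside Settle when the screen is passed. In version A, Lemma 1 keeps the team on $w$ after stage 3. The count is therefore at most $K+O(h^2/\Delta^2+\ell)$.

In version B, the same bound holds at the end of stage 4. The message mean$_o$ makes $p_o$ equal to the total number of pulls of $o$. This equality persists, because the agent then pulls only $w$. Both pooled records are initial blocks, and $p_w\ge k_1$, so
$$\hat\mu_w\ge\mu_w-D/\sqrt h=\mu_w-o(\Delta).$$
A UCB($c$) teammate therefore pulls $o$ only if $(c\sqrt\ell+\sqrt h)/\sqrt{p_o}\ge(1-o(1))\Delta$. Hence the count is at most
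$$\max\big\{K+O(h^2/\Delta^2+\ell),\ (c^2+o(1))\ell/\Delta^2+n\big\}.$$

*Summing up.* On $E\cap F$, we have $K\Delta^2/\ell\le2\sigma^2y+C_0\delta+O(\Delta)+o(1)$. Let $\bar c=0$ in version A and $\bar c=c$ in version B. The bounds above give
$$\frac{\Delta\cdot\mathrm{Loss}}\ell\le\max\{\bar c^2,2\sigma^2y\}+C_0\delta+C_0n\,\mathbf 1\{\mu\notin[3\delta,1-3\delta]^2\}+O(\Delta)+o(1).$$
Insert this into (4). By dominated convergence, the integral of $\Delta$ tends to 0 and that of the indicator tends to $6\delta$. □

Letting $\delta$ tend to zero slowly enough with $T$, Theorem 2 follows from Lemmas 6 and 7.

**Theorem 2.** *Fix $n$, and consider an agent with a uniform prior on the two means.*

*(a) With every sensible team and every $\kappa\in[0,1]$, the optimal Bayesian loss is $(1/6+o(1))\ln^2T$. One policy attains it with all sensible teams, and controlling every teammate would not improve the constant.*

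*(b) With a UCB($c$) team, the optimal Bayesian loss of a summary policy is $(\gamma(c)+o(1))\ln^2T$. One policy attains it for all $c\in[0,1]$.*

For UCB1, Lemma 6(ii) shows that the loss of $(1+o(1))\ln^2T$ in part (b) cannot be reduced even by telling the agent the true means. Thus an agent that knows nothing and may send obs loses one sixth as much as an agent that knows the arms and may send only mean.

Barrett et al. also place a uniform prior on $c$. The upper bounds in Theorem 2 are uniform in $c$, and the lower bounds can be integrated by Fatou's lemma. For $t\in[0,1]$ we have $\int_0^1\max\{c^2,t\}\,dc=\frac13+\frac23t^{3/2}$. Also $\iint(2\sigma^2y)^{3/2}\,d\mu_*\,dy=3\sqrt2\,\pi/160$. This gives the asymptotic value of their planning problem for UCB teams.

**Corollary 1.** *Let the team be UCB($c$), with $c,\mu_0,\mu_1$ unknown, independent, and uniform on $[0,1]$. The optimal Bayesian loss is asymptotic to $\frac16\ln^2T$ with obs messages, and to $\big(\frac13+\frac{\sqrt2\,\pi}{80}\big)\ln^2T$ without them.*

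## 5 Related Work

Stone and Kraus [16] study an agent that teaches a greedy bandit learner by example, and Barrett et al. [3] add costly messages. Macke et al. [12] use the expected value of communication to plan when an ad hoc agent should query a teammate. These works concern how to compute good policies, whereas our results characterize the loss that the best policy achieves.

For a single learner, the minimax rate is $\sqrt T$ [1], while UCB has worst-case regret of order $\sqrt{T\ln T}$ [4, 8]. Lai [10] determined the optimal Bayes regret for a learner that chooses every pull. Proposition 1 extends the lower bound for UCB to a team that is helped by a fully informed sender of summaries. Theorem 2(a) attains Lai's constant while choosing only one of the $n+1$ pulls in each round and paying for every message.

The closest techniques come from attacks on bandit algorithms. Jun et al. [7] and Zuo [20] steer a learner by altering its rewards. Xu et al. [17] do so with a fixed pattern of early corruptions. Zeng et al. [18] inject fabricated samples that suppress arms other than the target, and [19] studies attacks on warm-start data that go beyond suppression. Our campaigns rest on the same idea of making an arm look permanently inferior. However, an attacker is given its target and may falsify data. Our agent must discover its target, obtain each reported outcome by a real pull, and bear the team's loss in the meantime. The exponent $1/4$ comes from the need to learn and persuade in the same game.

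Immorlica et al. [5] induce exploration by showing frequentist agents subsets of the history that are fixed in advance, and they obtain the optimal regret rate up to logarithmic factors. Their principal controls everything that the agents see. Our agent cannot hide any of the team's own data, and the effects that we measure lie within those logarithmic factors. In the economic theory of disclosure, a skeptical receiver draws conclusions from what the sender omits [13, 14]. The teammates of [3] instead take reports at face value, and our upper bounds depend on this.

## 6 Conclusion

This paper determines what truthful messages are worth in the bandit model of ad hoc teamwork. A complete record cannot shorten a UCB team's exploration to leading order, even when its sender knows the arms. Selected observations can. They give a tight worst-case loss of order $\sqrt T(\ln T)^{1/4}$ at a fixed positive price, and they let one uninformed agent bring any sensible team to the Bayesian constant of central control. The results are asymptotic, concern two arms, and have slowly decaying error terms, so we make no claim about the short horizons in the experiments of [3]. It remains open how much of this advantage survives when the teammates reason about what the agent leaves unsaid.
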